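\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\hyp}[2]{\par\medskip\noindent$\left(\mathcal{A}_{#1}\right)$
\begin{tabular}{|p{0.84\textwidth}}#2\end{tabular}\par\medskip}

\title{A closed time elapsed equation for the pooled spike train\\ of a finite neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
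\maketitle

\begin{abstract}
The time elapsed equation of Pakdaman, Perthame and Salort describes an infinite population of neurons. This article deals with $n$ neurons whose firing rate is a common function of their age and of the past of the pooled spike train, that is, of all the spikes with their labels erased. The rate is assumed to be bounded, and bounded away from zero beyond a fixed age, which a positive fraction of the neurons has reached at time $0$. We exhibit a closed system of two age-structured equations, driven by the pooled train alone, and prove that it generates this train on $[0,T]$ up to an error $C\sqrt{T/n}$ in Hellinger distance, hence in total variation. No regularity of the rate, weak coupling or stability is required. An example shows that this Hellinger bound is optimal for the system, and that the known scalar finite-size correction can stay at a positive distance from the network. For smooth mean-field networks with exponentially decaying synapses, started at a linearly stable steady state, we also prove that after a time of order $\log n$ the pooled train is, with the same accuracy, a Hawkes process with an explicit signed kernel.
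\end{abstract}

\section*{Introduction}

A population of spiking neurons can be described at two scales. Each neuron emits a point process, whose conditional intensity can be fitted to recordings and then tested \cite{RRGT}. The population as a whole can be described by a partial differential equation, such as the time elapsed model of Pakdaman, Perthame and Salort \cite{PPS1,PPS2}, called (PPS) below. Its unknown is the distribution of the age, which is the time since the last spike.

Chevallier, C\'aceres, Doumic and Reynaud-Bouret \cite{CCDR} observed that only the first description had statistical support, and undertook to connect the two. They wrote a random transport equation for the age of one neuron, with the spike train as boundary term, and identified its expectation. They had expected Hawkes processes to account for the interaction term of (PPS). They showed that this fails for independent neurons, and asked what happens when the neurons interact.

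With infinitely many neurons, (PPS) is indeed recovered \cite{Che1,Qui}. The Gaussian fluctuations were identified in \cite{Che2} and lead to a stochastic PDE (see also \cite{DPL}). These limit theorems concern bounded time intervals and rates that depend regularly on the interaction. They also leave the statistical question open. In a network of $n$ neurons, the counterpart of the activity in (PPS) is the \emph{pooled spike train}, and a test or a likelihood requires the intensity of this train given its own past. That intensity is an average over all the ways of attributing the spikes to the neurons. Even without interaction, the pooled train does not become Poisson as $n$ grows \cite{Lin}. Better approximations of independent superpositions, in a Wasserstein distance, are given in \cite{CXZ}.

The closest earlier work is that of Schwalger, Deger and Gerstner \cite{SDG}. They proposed a closed equation for the pooled train, in which a single scalar term corrects for the finite size. Its derivation rests on an approximate moment closure. Schmutz, L\"ocherbach and Schwalger \cite{SLS} proved that a simplified version is well posed and stable. To our knowledge, no bound on its distance to the network is available.

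The purpose of the present article is to find a closed equation that is asymptotically exact. It consists of (PPS), with the pooled train as boundary term, and of a second time elapsed equation for \emph{pairs} of ages. Suppose that the rate is bounded, that it is bounded below beyond a fixed age, and that a positive fraction of the neurons has reached this age at time $0$. We prove that the point process generated by the system is within $C\sqrt{T/n}$ of the true pooled train in total variation on $[0,T]$ (Theorem~\ref{thm:main}). Hence no test can separate the two on a recording of length $o(n)$. The constant does not depend on how the pooled train acts on the neurons. The network may therefore oscillate, be multistable, or have a discontinuous rate.

The difficulty is that the conditional moments of the ages satisfy an infinite hierarchy. We close it by showing that, given the pooled train, the ages have a generating polynomial with no zero in a product of half-planes, whatever the feedback. Such polynomials and their negative dependence properties were studied in \cite{COSW,BBL}, and the use of zero-free regions to bound cumulants is classical (see \cite{LPRS}). We also borrow an inequality of Glaeser \cite{Gla}, and Doeblin's argument, which was applied to (PPS) in \cite{CY}.

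Section~\ref{sec:model} presents the network. Section~\ref{sec:main} describes the conditional law of the ages and states the main theorem. Section~\ref{sec:ex} treats two examples. The first shows that the bound is optimal for our system, and that a scalar correction is in general insufficient. The second returns to Hawkes processes, which turn out to describe the pooled train of a smooth mean-field network at a linearly stable steady state. The proofs are gathered in two appendices.

\section{Finite networks and (PPS) equation}\label{sec:model}

\subsection{The network}

Neuron $i\in\{1,\dots,n\}$ has a spike train $N^i$ on $(0,\infty)$ and an age $S^i_t$. The initial ages are deterministic, except in Section~\ref{sec:hawkes}. The pooled train is $Z=\sum_iN^i$, and $\F_t$ is the $\sigma$-algebra generated by the initial ages and by $Z\cap(0,t]$. It does not record which neuron fired.

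A neuron of age $s$ fires at time $t$ with rate $p_t(s)$, where $p_t(s)$ is a measurable function of $t$, $s$ and $Z\cap(0,t)$. This function may depend on $n$. As in \cite{CCDR}, the process is built by Ogata's thinning:
\[
N^i(\dd t)=\int_{x=0}^{p_t(S^i_{t-})}\Pi^i(\dd t,\dd x),
\]
where the $\Pi^i$ are independent Poisson measures of intensity $1$ on $\R_+^2$. We use two assumptions, with constants $0<\pmin\le\pmax$, $a\ge0$ and $\theta\in(0,1]$.

\hyp{p}{For all $t$, $s$ and all pasts, $\pmin\1_{s\ge a}\le p_t(s)\le\pmax$.}
\hyp{in}{At least $\theta n$ of the initial ages are greater than or equal to $a$.}

We write $y(f)$ for the integral of $f$ against a measure $y$, and $\|y\|$ for the total variation norm. If two point processes $Z$, $Z'$ have laws $P$, $P'$ on $[0,T]$, their Hellinger distance is defined by $H_T(Z,Z')^2=1-\int\sqrt{\dd P\,\dd P'}$. Recall that
\[
H_T^2\le\sup_B|P(B)-P'(B)|\le\sqrt2\,H_T .
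\]

\subsection{Examples}

\paragraph{Mean-field networks.} The (PPS) equation reads
\[
\partial_tu+\partial_su+p(s,X(t))u=0,\qquad u(t,0)=m(t)=\int_0^\infty p(s,X(t))u(t,s)\,\dd s,\qquad X=h*m .
\]
Its finite counterpart is the age-dependent Hawkes network of \cite{Che1}, in which $p_t(s)=p(s,X_t)$ and $X_t=\frac1n\int_0^{t-}h(t-x)Z(\dd x)$. Assumption $(\mathcal A_p)$ restricts neither the size nor the sign of $h$, and $1/n$ may be replaced by any other normalization. It covers the discontinuous rate $p(s,X)=\1_{s\ge\sigma(X)}$ with $\sigma$ bounded, for which oscillations were found in \cite{PPS2}.

\paragraph{Integrate-and-fire neurons with escape noise.} Here the input is forgotten at each spike:
\[
p_t(s)=\phi\Big(V(s)+\frac1n\int_{(t-s,t)}h(t-x)Z(\dd x)\Big),
\]
where $V$ describes the relaxation of the potential after a reset. Assumption $(\mathcal A_p)$ holds if $\phi$ lies between two positive constants. An absolute refractory period can be added.

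\subsection{The closure problem}

Let $\tau_{1-n},\dots,\tau_0\le0$ be the opposites of the initial ages, let $0<\tau_1<\tau_2<\cdots$ be the points of $Z$, and let $I_t=\{j:\tau_j\le t\}$. Every age is of the form $t-\tau_j$ with $j\in I_t$. We therefore identify a vector $(y(j))_{j\in I_t}$ with the measure $\sum_jy(j)\delta_{t-\tau_j}$, and a matrix with a measure on pairs of ages. Entries outside $I_t$ are zero, and $p_t(j)$ stands for $p_t(t-\tau_j)$. In these coordinates the transport term $\partial_s$ disappears, and a source $\delta_0Z(\dd t)$ gives unit mass to each new index.

The simplest way to feed (PPS) with the pooled train is to use $Z(\dd t)/n$ as boundary term. The solution is
\begin{equation}\label{eq:ubar}
\bar u_t(j)=\frac1n\exp\Big(-\int_{\tau_j\vee0}^tp_x(j)\,\dd x\Big).
\end{equation}
Its mass is not conserved. The equation of \cite{SDG} compensates for this by giving the pooled train the intensity
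\begin{equation}\label{eq:sdg}
n\Big(\bar u_{t-}(p_t)+\kappa_t\big(1-\bar u_{t-}(1)\big)\Big)_+ ,
\end{equation}
where $\kappa_t$ is the average of the $p_t(j)$ with weights proportional to $\bar u_{t-}(j)(1-n\bar u_{t-}(j))$. In the simplified version of \cite{SLS}, $\kappa_t$ is a constant. We shall see that the missing mass needs an age distribution of its own.

\section{From the pooled spike train to a closed PDE}\label{sec:main}

\subsection{The conditional law of the ages}

Let $\mathcal L_t\subset I_t$ be the set of the indices of the $n$ last spikes, one for each neuron. Its conditional generating polynomial is
\[
F_t(z)=\E\Big[\prod_{j\in\mathcal L_t}z_j\,\Big|\,\F_t\Big],\qquad z\in\mathbb C^{I_t}.
\]
It is homogeneous of degree $n$ and affine in each variable. We use its right-continuous version.

\begin{prop}\label{prop:hpp}
Assume that $0\le p\le\pmax$. Almost surely, for all $t$, $F_t(z)\neq0$ whenever $\Re z_j>0$ for all $j$.
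\end{prop}

In the terminology of \cite{BBL}, $\mathcal L_t$ is conditionally strongly Rayleigh. The first two derivatives of $\log F_t$ at $\1=(1,\dots,1)$ define
\[
u_t(j)=\frac1n\partial_j\log F_t(\1),\qquad\pi_t(j,k)=-\frac1n\partial_j\partial_k\log F_t(\1).
\]
Thus $u_t=\E[\frac1n\sum_i\delta_{S^i_t}\mid\F_t]$ is the microscopic measure of \cite{CCDR}, averaged over the network and conditioned on the pooled train. For $j\ne k$, $-n\pi_t(j,k)$ is the conditional covariance of the events $\{j\in\mathcal L_t\}$ and $\{k\in\mathcal L_t\}$. Set
\[
m_t=u_{t-}(p_t),\qquad\chi_t(j)=\frac1{m_t}\sum_k\pi_{t-}(j,k)p_t(k),\qquad M(\dd t)=Z(\dd t)-nm_t\,\dd t .
\]

\begin{prop}\label{prop:exact}
Assume that $0\le p\le\pmax$. The matrix $\pi_t$ is symmetric and nonnegative, with marginals $u_t$. In particular $\chi_t$ is a probability and $m_t\chi_t\le\pmax u_{t-}$. The $(\F_t)$-intensity of $Z$ is $nm_t$, and
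\begin{gather}
\dd u_t+(\partial_s+p_t)u_t\,\dd t=\delta_0\frac{Z(\dd t)}n-\chi_t\frac{M(\dd t)}n,\label{eq:u}\\
\dd\pi_t+\big(\partial_s+\partial_{s'}+p_t(s)+p_t(s')\big)\pi_t\,\dd t=\delta_{(0,0)}\frac{Z(\dd t)}n+m_t\,\chi_t\otimes\chi_t\,\dd t+J_t\frac{M(\dd t)}n.\label{eq:pi}
\end{gather}
Here $J_t=K_t/m_t+\chi_t\otimes\chi_t$ is a predictable symmetric matrix, and there is a symmetric matrix $b_t$ such that
\begin{equation}\label{eq:K}
\pi_{t-}\le b_t,\qquad\sum_kb_t(j,k)\le12\,u_{t-}(j),\qquad K_t(j,k)^2\le128\,\pmax^2\,b_t(j,k)\,\pi_{t-}(j,k).
\end{equation}
\end{prop}

When $m_t=0$ no spike can occur. We then take $J_t=0$ and let $\chi_t$ be any probability.

The system \eqref{eq:u}--\eqref{eq:pi} is not closed, because $nK_t$ is made of third conditional cumulants. Fluctuations of size $\sqrt n$ would allow these cumulants to be of order $n^{3/2}$, and the last term of \eqref{eq:pi} would then be as large as the others. By \eqref{eq:K} they are only of order $n$, for every realization of $Z$. This suggests dropping that term.

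\subsection{The closed system}

Given a locally finite train $Z$, consider
\begin{equation}\label{eq:closed}
\left\{
\begin{aligned}
&\dd\tilde u_t+(\partial_s+p_t)\tilde u_t\,\dd t=\delta_0\frac{Z(\dd t)}n-\bar\chi_t\Big(\frac{Z(\dd t)}n-\tilde u_{t}(p_t)\,\dd t\Big),\\
&\dd\bar\pi_t+\big(\partial_s+\partial_{s'}+p_t(s)+p_t(s')\big)\bar\pi_t\,\dd t=\delta_{(0,0)}\frac{Z(\dd t)}n+\bar m_t\,\bar\chi_t\otimes\bar\chi_t\,\dd t,\\
&\bar m_t\,\bar\chi_t(\dd s)=\int_{s'}p_t(s')\,\bar\pi_{t-}(\dd s,\dd s'),\qquad\bar\chi_t(1)=1,
\end{aligned}
\right.
\end{equation}
with $\tilde u_0=\frac1n\sum_i\delta_{S_0^i}$ and $\bar\pi_0=\frac1n\sum_i\delta_{(S_0^i,S_0^i)}$. If $\bar m_t=0$, we take $\bar\chi_t$ proportional to $\bar u_{t-}$.

Between two spikes, this is a finite system of differential equations. The map $w\mapsto w\otimes w/\|w\|$ is Lipschitz continuous on nonnegative measures. Hence there is a unique global solution with $\bar\pi_t$ symmetric and nonnegative. Summing over one index shows that the marginals of $\bar\pi_t$ are given by \eqref{eq:ubar}, so that $\bar m_t=\bar u_{t-}(p_t)$. The signed measure $\tilde u_t$ has mass $1$.

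The second equation has a simple reading. Each spike creates a pair of twins. Each individual dies at rate $p_t$, and the survivors of broken pairs are matched at random among themselves. Their age distribution is $\bar\chi_t$. In the first equation, spikes in excess of the predicted number are charged to this distribution. When $Z(\dd t)/n$ is replaced by $\tilde u_t(p_t)\dd t$, there is no excess and (PPS) is recovered.

Let $\tilde m_t$ be the projection of $\tilde u_{t-}(p_t)$ on $[0,\pmax]$. It is a function of the past of $Z$. We denote by $\tilde Z$ the point process whose intensity is $n\tilde m_t$, computed from its own past.

\begin{thm}\label{thm:main}
Assume $(\mathcal A_p)$ and $(\mathcal A_{in})$. There are constants $C,c>0$, depending only on $\pmin$, $\pmax$, $a$ and $\theta$, such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(i)] If \eqref{eq:closed} is driven by the pooled train of the network, then for all $t\ge0$
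\[
\E\big[1\wedge\|u_t-\tilde u_t\|^2\big]\le C\big(n^{-2}+te^{-cn}\big).
\]
\item[(ii)] For all $T>0$,
\[
H_T(Z,\tilde Z)\le C\sqrt{T/n}.
\]
\item[(iii)] If \eqref{eq:closed} is started from any other $n$ initial ages satisfying $(\mathcal A_{in})$, then (i) holds with an additional term $Ce^{-ct}$.
\end{enumerate}
\end{thm}

The proofs of this section are in Appendix~\ref{app:A}. By (i), the system gives the conditional mean number of neurons in any set of ages up to an error of order one neuron. By (iii), after a time of order $\log n$ it does so without knowing the initial ages.

\begin{remark}
The process $\tilde Z$ is a univariate point process with an explicit intensity. It has a likelihood, it can be simulated by thinning, and it can be submitted to goodness-of-fit tests such as those of \cite{RRGT}. By (ii), a test of level $\alpha$ for $\tilde Z$ has level at most $\alpha+C\sqrt{2T/n}$ for the network. In this sense \eqref{eq:closed} is a testable form of (PPS).
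\end{remark}

\begin{remark}
Written for the covariance $\operatorname{diag}(\bar u)-\bar\pi$, the second equation of \eqref{eq:closed} is a Riccati equation of Kalman--Bucy type. What is particular to the time elapsed model is that the gain $\bar\chi_t$ is a probability. The errors are then propagated by Markov processes. This is why Theorem~\ref{thm:main} needs no stability assumption on (PPS).
\end{remark}

\section{Application to two examples}\label{sec:ex}

\subsection{A periodically driven population}

For $l=0,1,2,\dots$, let
\begin{equation}\label{eq:example}
p_t(s)=1\ \text{ if }t\in(2l,2l+1],\qquad p_t(s)=1+\1_{t-s\le2l}\ \text{ if }t\in(2l+1,2l+2].
\end{equation}
In the second half of each period, the neurons that have not yet fired in that period double their rate. Both assumptions hold with $a=0$, $\theta=\pmin=1$ and $\pmax=3$.

\begin{prop}\label{prop:sharp}
Consider the rate \eqref{eq:example}.
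\begin{enumerate}
\item[(i)] There is $c>0$ such that $H_T(Z,\tilde Z)\ge c\min(1,\sqrt{T/n})$ for all $T\ge2$ and all large $n$.
\item[(ii)] Let $Z^\kappa$ have intensity \eqref{eq:sdg}, where $\kappa$ is predictable and bounded uniformly in $n$. Suppose that for each $t\in(1,2]$, $\kappa_t$ evaluated on the pooled train converges in probability to a constant. Then $\liminf_nH_2(Z,Z^\kappa)>0$.
\end{enumerate}
\end{prop}

In this example, \eqref{eq:closed} is therefore asymptotically exact if and only if $T=o(n)$. Part (ii) applies to \cite{SLS}. It also applies to \cite{SDG}, whose $\kappa_t$ lies in $[1,2]$ and converges by the law of large numbers. This does not contradict the numerical accuracy reported in \cite{SDG}, but it shows that the error does not vanish as $n$ grows.

\subsection{Stable networks and Hawkes processes}\label{sec:hawkes}

Let $(u_*,m_*,X_*)$ be a steady state of (PPS). This means that $X_*=m_*\int h$ and that, with $p_*=p(\cdot,X_*)$, the measure $u_*(\dd s)=m_*\exp(-\int_0^sp_*)\,\dd s$ is a probability. The network is started from i.i.d.\ ages of law $u_*$, with activity $m_*$ before time $0$:
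\[
p_t(s)=p(s,X_t),\qquad X_t=X_*+\int_0^{t-}h(t-x)\Big(\frac{Z(\dd x)}n-m_*\,\dd x\Big).
\]

\hyp{mf}{One has $\pmin\1_{s\ge a}\le p(s,X)\le\pmax$, and $\partial_Xp$, $\partial^2_Xp$ exist and are bounded. The function $h$ is $C^1$ on $\R_+$, and $|h|+|h'|$ decays exponentially.}

Let $q=\partial_Xp(\cdot,X_*)$, and denote Laplace transforms by a hat. The waiting time to the next spike from age $s$ has transform
\[
\ell_z(s)=\int_0^\infty e^{-zt}p_*(s+t)\exp\Big(-\int_s^{s+t}p_*\Big)\dd t .
\]
The characteristic function of the linearized (PPS) equation is
\[
\mathcal C(z)=1-\ell_z(0)-\hat h(z)\,u_*\big(q(1-\ell_z)\big).
\]
It vanishes at $0$ by conservation of mass. Linear stability is the following condition.

\hyp{st}{The function $\mathcal C(z)/z$, extended by continuity at $0$, has no zero with $\Re z\ge0$.}

\begin{thm}\label{thm:hawkes}
Assume $(\mathcal A_{mf})$ and $(\mathcal A_{st})$, and start the network as above.
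\begin{enumerate}
\item[(i)] There is a unique symmetric probability $\pi_*$ with marginals $u_*$ such that
\[
\big(\partial_s+\partial_{s'}+p_*(s)+p_*(s')\big)\pi_*=m_*\big(\delta_{(0,0)}+\chi_*\otimes\chi_*\big),\qquad m_*\chi_*(\dd s)=\int_{s'}p_*(s')\pi_*(\dd s,\dd s').
\]
\item[(ii)] There is a bounded, exponentially decaying function $g$ such that
\begin{equation}\label{eq:g}
1-\hat g(z)=\frac{\mathcal C(z)}{1-\chi_*(\ell_z)},\qquad\Re z>0 .
\end{equation}
\item[(iii)] There is a constant $C$ with the following property. Let $t_n=C\log n$, and let $Z^g$ be distributed as $Z$ on $[0,t_n]$ and have afterwards the Hawkes intensity
\[
\Big(n\mu+\int_0^{t-}g(t-x)Z^g(\dd x)\Big)_+,\qquad\mu=m_*\Big(1-\int g\Big).
\]
Then $H_{t_n+T}(Z,Z^g)\le C\sqrt{T/n}$ for all $n\ge1$ and $T>0$.
\end{enumerate}
\end{thm}

Hawkes kernels arise classically from best linear prediction, which matches means and covariances \cite{BM} but in general not laws \cite{JL}. Here the whole law is matched. The link between Hawkes processes and (PPS) that was sought in \cite{CCDR} thus holds for the pooled train of a stable network. The kernel is not the synaptic function $h$: by \eqref{eq:g}, it mixes synaptic and refractory effects.

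\begin{remark}
If $p$ does not depend on the age, \eqref{eq:g} reduces to $g=qh$. In general, testing the equation of $\pi_*$ against $\ell_{i\omega}(s)\ell_{-i\omega}(s')$ and using $\partial_s\ell_z=(z+p_*)\ell_z-p_*$ gives $|1-\chi_*(\ell_{i\omega})|^2=1-|\ell_{i\omega}(0)|^2$. The denominator of \eqref{eq:g} is therefore a Wiener--Hopf factor for the difference of two independent inter-spike intervals.
\end{remark}

\section*{Conclusion}

Under $(\mathcal A_p)$ and $(\mathcal A_{in})$, the pooled spike train of a finite network is generated, up to times $o(n)$, by (PPS) together with one equation for pairs of ages. The approximation holds in total variation and is uniform over the feedback. For a smooth mean-field network at a linearly stable steady state, a Hawkes process achieves the same accuracy after a logarithmic transient.

Three questions are not settled here. First, all the neurons that take part in the feedback must enter the pooled train, whereas an electrode sees only some of them. Second, Proposition~\ref{prop:hpp} uses the fact that a spike erases the individual past of the neuron, so its proof does not apply to Wold processes. Third, the lower bound of Proposition~\ref{prop:sharp}(i) concerns the system \eqref{eq:closed} only. Would an equation for triples of ages remain exact beyond times of order $n$?

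\appendix

\section{Proofs linked with the closed system}\label{app:A}

The constants $C,c>0$ may change from line to line. A dot denotes the time derivative with the last spike times held fixed, so it includes the transport term.

\subsection{Proof of Proposition~\ref{prop:hpp}}

Mark each spike $\tau_l$, $l\ge1$, by the index $j_l$ of the previous spike of the same neuron. The mark $j$ has intensity $p_t(j)\1_{j\in\mathcal L_{t-}}$, so the likelihood of the marked process on $[0,t]$ is
\[
\prod_{0<\tau_l\le t}p_{\tau_l}(j_l)\1_{j_l\in\mathcal L_{\tau_l-}}\ \exp\Big(-\int_0^t\sum_{j\in\mathcal L_x}p_x(j)\,\dd x\Big).
\]
The numbers $p_x(j)$ do not depend on the marks. By Bayes' formula, $F_t$ is thus obtained from $F_0=\prod_{j\le0}z_j$, up to an almost surely positive factor, by two operations:
\begin{equation}\label{eq:ops}
F\mapsto F\big((e^{-\int p_x(j)\dd x}z_j)_j\big)\ \text{ between spikes},\qquad F\mapsto z_l\sum_jp_{\tau_l}(j)\,\partial_jF\ \text{ at }\tau_l .
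\end{equation}

Let $\mathcal H=\{z:\Re z_j>0\text{ for all }j\}$, and suppose that $F$ has no zero in $\mathcal H$. The first operation clearly preserves this property. For the second, let $\phi_j=\partial_jF/F$. Fix the variables other than $z_j$ in the right half-plane. As $F$ is affine in $z_j$, $\phi_j$ equals either $0$ or $1/(z_j-\zeta)$ with $\Re\zeta\le0$. Hence
\begin{equation}\label{eq:re}
\Re\phi_j\ge0\quad\text{on }\mathcal H .
\end{equation}
The real part of $\sum_jp_{\tau_l}(j)\phi_j$ is thus nonnegative on $\mathcal H$. It is positive at $\1$, since the normalizing factor is positive. By the minimum principle it is positive on $\mathcal H$, and the new polynomial has no zero there. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Write $\Phi=\log F$ and omit the time.

\paragraph{Marginals and positivity.} Differentiating Euler's identity $\sum_kz_k\partial_k\Phi=n$ gives $\sum_k\pi(j,k)=u(j)$. By homogeneity, $\phi_j(iz)=-i\phi_j(z)$. So \eqref{eq:re} gives $\Im\phi_j\le0$ when all the variables have positive imaginary part. Let $z$ have positive real coordinates. By continuity, $\Im\phi_j(z+i\epsilon e_k)\le0$ for small $\epsilon>0$, where $e_k$ is the $k$th basis vector. Dividing by $\epsilon$ yields
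\begin{equation}\label{eq:neg}
\partial_j\partial_k\Phi(z)\le0 .
\end{equation}
In particular $\pi\ge0$.

\paragraph{Equations.} The $(\F_t)$-intensity of $Z$ is the conditional expectation of $\sum_{j\in\mathcal L_{t-}}p_t(j)$ given $\F_{t-}$ \cite[Chapter II]{Bre}, which is $nm_t$. Set
\[
\Psi=\sum_lp(l)\partial_l\Phi,\qquad K(j,k)=-\frac1n\partial_j\partial_k\Psi(\1).
\]
Then $\Psi(\1)=nm$ and $\partial_j\Psi(\1)=-nm\chi(j)$.

Between spikes, \eqref{eq:ops} gives $\dot\Phi=-\sum_lp(l)z_l\partial_l\Phi$, up to a term that does not depend on $z$. Therefore
\[
\dot u(j)=-p(j)u(j)+m\chi(j),\qquad\dot\pi(j,k)=-(p(j)+p(k))\pi(j,k)-K(j,k).
\]
At $\tau_l$, $\Phi$ increases by $\log z_l+\log\Psi$, up to a constant. The first term gives $u(l)=\pi(l,l)=1/n$. The second adds $-\chi/n$ to $u$ and $(K/m+\chi\otimes\chi)/n$ to $\pi$. These rules are \eqref{eq:u}--\eqref{eq:pi}.

\paragraph{Bounds.} We use Carath\'eodory's inequality: a holomorphic function $f$ on the unit disc with $\Re f\ge0$ and $f(0)$ real satisfies $|f(1/2)|\le3f(0)$. By \eqref{eq:re}, applied on complex lines through $\1$, we get $|\phi_j(z)|\le3nu(j)$ for $\|z-\1\|_\infty\le1/2$. Cauchy's inequality, in a direction whose coordinates have modulus one and suitable phases, then gives
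\[
\sum_k|\partial_j\partial_k\Phi(z)|\le12\,nu(j)\qquad\text{for }\|z-\1\|_\infty\le1/4 .
\]
Let $\Gamma_{jk}(\zeta)=-\frac1n\partial_j\partial_k\Phi(\1+\zeta p/\pmax)$, and let $b(j,k)$ be the mean of $|\Gamma_{jk}|$ on the circle $|\zeta|=1/4$. Then $b$ is symmetric and $\sum_kb(j,k)\le12u(j)$.

Fix $j,k$ and drop them from the notation. The $r$th Taylor coefficient of $\Gamma$ is at most $4^rb$ in modulus. In particular $\pi=\Gamma(0)\le b$ and $|\Gamma'(0)|\le4b$. By \eqref{eq:neg}, for real $|\zeta|\le1/8$,
\[
0\le\Gamma(\zeta)\le\pi+\Gamma'(0)\zeta+32b\zeta^2 .
\]
If $b>0$, take $\zeta=-\Gamma'(0)/(64b)$, as in Glaeser's inequality. This gives $\Gamma'(0)^2\le128\,b\pi$, which also holds if $b=0$. Since $K=\pmax\Gamma'(0)$, \eqref{eq:K} follows. \qed

\subsection{Three lemmas}

The first lemma is a variant of inequalities of Kabanov, Liptser and Shiryaev \cite{KLS}.

\begin{lem}\label{lem:hell}
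Let $Z$, $Z'$ be point processes whose intensities $\Lambda$, $\Lambda'$ are functions of the past, growing at most linearly with the number of points. Evaluate both on $Z$, and let $D=\int_0^T(\sqrt{\Lambda_t}-\sqrt{\Lambda'_t})^2\dd t$. Then
\[
1-\big(\E e^{-D/2}\big)^{1/3}\le H_T(Z,Z')^2\le9\,\E D .
\]
\end{lem}

\begin{proof}
Let $L_t=\prod_{0<\tau_l\le t}(\Lambda'/\Lambda)(\tau_l)\exp\int_0^t(\Lambda-\Lambda')$, so that $1-H_T^2=\E L_T^{1/2}$. For $0<r<1$,
\[
\dd L_t^r=L_{t-}^r\Big[\big((\Lambda'/\Lambda)^r-1\big)(Z(\dd t)-\Lambda\,\dd t)-\psi_r\,\dd t\Big],\qquad\psi_r=r\Lambda'+(1-r)\Lambda-(\Lambda')^r\Lambda^{1-r}.
\]
We have $\int_0^T\psi_{1/2}=D/2$, and $\psi_{3/4}\ge\psi_{1/2}/2$ by the arithmetic-geometric inequality. Hence $\E[L_T^{3/4}e^{D/4}]\le1$, and H\"older's inequality gives $\E L_T^{1/2}\le(\E e^{-D/2})^{1/3}$.

For the upper bound, stop $Y=L^{1/2}$ at the first time $\tau$ when $Y\ge2$. Then $Y_{T\wedge\tau}=1+\mathcal M-\mathcal V$, where $\E\mathcal M=0$, $\E\mathcal M^2\le4\E D$ and $0\le\mathcal V\le D$. On $\{\tau\le T\}$ we have $1\le Y_\tau-1\le\mathcal M$, so $Y_\tau\le2\mathcal M^2$. Thus $\E Y_T\ge\E Y_{T\wedge\tau}-\E[Y_\tau\1_{\tau\le T}]\ge1-9\E D$.
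\end{proof}

The second lemma is deterministic. For a measurable family $\eta_t$ of probabilities on the ages, let
\[
G^\eta_ty=-p_ty+y(p_t)\eta_t .
\]
This is the forward generator of an age that is redrawn from $\eta_t$ at rate $p_t$. For two such ages evolving independently, the generator is denoted by $G^\eta\oplus G^{\eta'}$.

\begin{lem}\label{lem:doeblin}
Assume $(\mathcal A_p)$, and let $G$ be $G^\eta$ or $G^\eta\oplus G^{\eta'}$. If $\dot y=Gy+r$, then
\[
\|y_t\|\le|y_t(1)|+Ce^{-ct}\|y_0\|+C\int_0^te^{-c(t-x)}\|r_x\|\,\dd x .
\]
\end{lem}

\begin{proof}
Start one age from any state at time $x$. Consider the event that there is exactly one redraw in $[x,x+a+1]$ and that it occurs after $x+a$. It shows that the law at time $x+a+1$ dominates a measure of mass $\pmin e^{-\pmax(a+1)}$ which does not depend on the starting state. For two ages, take the product of these measures.

The propagator $U(x,t)$ therefore contracts measures of zero mass by a factor $Ce^{-c(t-x)}$. Let $\varrho_t$ be the law at time $t$ from a fixed state at time $0$. Then $\|U(x,t)r-r(1)\varrho_t\|\le Ce^{-c(t-x)}\|r\|$ for every $r$. Insert this in Duhamel's formula. The multiples of $\varrho_t$ add up to $y_t(1)\varrho_t$.
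\end{proof}

For the third lemma, set
\[
\beta=\pmin/4,\qquad s_j=t-(\tau_j\vee0),\qquad\omega_t(j)=\frac1ne^{-\beta s_j}\quad(j\in I_t).
\]
By $(\mathcal A_p)$,
\begin{equation}\label{eq:kill}
\exp\Big(-\int_x^tp_{x'}(j)\,\dd x'\Big)\le Ce^{-4\beta(t-x)},\qquad j\in I_x,\ x\le t .
\end{equation}

\begin{lem}\label{lem:stop}
Assume $(\mathcal A_p)$ and $(\mathcal A_{in})$. There is an $(\F_t)$-stopping time $\varsigma$ with $\P(\varsigma\le t)\le C(1+t)e^{-cn}$ for all $t$, such that $Z\cap(0,\varsigma]$ has at most $Cn$ points in any unit interval and, for $0<t\le\varsigma$,
\begin{equation}\label{eq:good}
m_t\wedge\bar m_t\ge c,\qquad u_{t-}(j)+\bar u_{t-}(j)\le\frac Cne^{-2\beta s_j},\qquad\sum_j\omega_t(j)\le C .
\end{equation}
\end{lem}

\begin{proof}
We take $\varsigma=\varsigma_1\wedge\varsigma_2\wedge\varsigma_3$, with the following three times.

Let $\varsigma_1$ be the first time when some interval $(l,l+1]$, $l$ an integer, contains more than $2\pmax n$ spikes. As $Z$ is dominated by a Poisson process of rate $n\pmax$, $\varsigma_1$ has the required tail. The last bound of \eqref{eq:good} holds up to $\varsigma_1$.

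Let $B_l$ be the number of neurons $i$ such that $\Pi^i$ has no point in $((l-a)_+,l+1]\times[0,\pmax]$. If $l<a$, count only those of initial age at least $a$. These neurons have age at least $a$ throughout $[l,l+1]$. With $\alpha=\frac12\theta e^{-\pmax(a+1)}$, the binomial tail bound gives $\P(B_l<\alpha n)\le e^{-cn}$. Moreover
\[
u_t([a,\infty))\ge\alpha\,\P(B_l\ge\alpha n\mid\F_t),\qquad l\le t<l+1 .
\]
By Doob's inequality, the first time $\varsigma_2$ when $u_t([a,\infty))<\alpha/2$ has the required tail. Up to $\varsigma_2$, $m_t\ge\pmin\alpha/2$.

Fix $j$, and let $R_t=u_t(j)/\bar u_t(j)$ for $t\ge\tau_j\vee0$. This process starts from $1$. By \eqref{eq:u},
\[
\dd R_t=R_{t-}r_t\Big(\dd t-\frac{Z(\dd t)}{nm_t}\Big),\qquad r_t=\frac{m_t\chi_t(j)}{u_{t-}(j)}\in[0,\pmax],
\]
with $r_t=0$ if $u_{t-}(j)=0$. Also $r_t\le nm_t$, since \eqref{eq:ops} keeps $u$ nonnegative. For an integer $\nu\ge0$ and $0\le x\le1$, $(1-x)^\nu\le1-\nu x+\nu^2x^2/2$. So the drift of $R^\nu$ is at most $R^\nu\nu^2\pmax^2/(2nm_t)$.

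Take $\nu=\lfloor c_0n\rfloor$ with $c_0$ small. Then $(R_te^{-2\beta s_j})^\nu$, stopped at $\varsigma_2$, is a supermartingale. Given $\F_{\tau_j\vee0}$, the probability that $R_te^{-2\beta s_j}$ reaches $2$ before $\varsigma_2$ is thus at most $2^{-\nu}$. Let $\varsigma_3$ be the first time when this happens for some $j$. Since $\E|I_t|\le n(1+\pmax t)$, $\varsigma_3$ has the required tail. Up to $\varsigma$ we have $u_{t-}(j)\le2e^{2\beta s_j}\bar u_{t-}(j)$, and \eqref{eq:kill} gives the second bound of \eqref{eq:good}.

It remains to bound $\bar m_t$. Splitting the indices according to whether $s_j\le L$ gives
\[
m_t\le2e^{2\beta L}\bar m_t+Ce^{-\beta L}.
\]
For a large fixed $L$, this yields $\bar m_t\ge c$. When $t>L$, the argument uses $\bar u(j)$ only for $j\ge1$. When $t\le L$, one has directly $\bar m_t\ge\theta\pmin e^{-\pmax L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

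For a vector $y$ and a matrix $Y$, define
\[
\|y\|_t^2=\sum_j\frac{y(j)^2}{\omega_t(j)},\qquad\|Y\|_t^2=\sum_j\frac{\|Y(j,\cdot)\|^2}{\omega_t(j)},\qquad[Y]_t^2=\sum_{j\ne k}\frac{Y(j,k)^2}{\omega_t(j)\omega_t(k)} .
\]
All the pathwise statements below are for $t\le\varsigma$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norms}
\|y\|\le C\|y\|_t,\qquad\|Y\|\le C\|Y\|_t,\qquad\|Y\|_t\le C\big(\|\operatorname{diag}Y\|_t+[Y]_t\big).
\end{equation}
The vectors $u$, $\bar u$, $\chi$, $\bar\chi$ are bounded by $C\omega_t$, so their norms $\|\cdot\|_t$ are bounded.

We write $A_t\lesssim\alpha$ if $\E[A_t^2\1_{t\le\varsigma}]\le C\alpha^2$ for all $t$. This relation is preserved by convolution with $e^{-ct}$. There is almost surely no spike at a fixed time, so left limits can be ignored in it.

For a predictable vector or matrix $V$ supported by $I_{t-}$, let
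\[
W_t[V]=\frac1n\int_0^{t\wedge\varsigma}e^{-4\beta(t-x)}V_x\,M(\dd x).
\]
Since $\omega_t(j)=e^{-\beta(t-x)}\omega_x(j)$ for $j\in I_x$, It\^o's isometry applied to each coordinate gives
\begin{equation}\label{eq:iso}
\E\|W_t[V]\|_t^2\le\frac{\pmax}n\int_0^te^{-6\beta(t-x)}\,\E\big[\|V_x\|_x^2\1_{x\le\varsigma}\big]\dd x
\end{equation}
for vectors. The same inequality holds for matrices with $[\,\cdot\,]$ in place of the norms. In each step we subtract such an integral. The remainder solves an ordinary differential equation, which is estimated path by path.

\paragraph{Step 1: the marginals.} By \eqref{eq:ubar} and \eqref{eq:u},
\begin{equation}\label{eq:marg}
\dd(u-\bar u)(j)=-p(j)(u-\bar u)(j)\,\dd t-\chi(j)M(\dd t)/n .
\end{equation}
By \eqref{eq:iso}, $\|W_t[\chi]\|_t\lesssim n^{-1/2}$. The vector $y=u-\bar u+W[\chi]$ solves $\dot y=-py+(p-4\beta)W[\chi]$, and each coordinate starts from $0$. So \eqref{eq:kill} and \eqref{eq:norms} give
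\begin{equation}\label{eq:step1}
\|u_t-\bar u_t\|+|m_t-\bar m_t|\lesssim n^{-1/2}.
\end{equation}

\paragraph{Step 2: the neglected term.} Let $\xi=W[J]$. We claim that
\begin{equation}\label{eq:step2}
\|\xi_t\|_t\lesssim n^{-1/2}.
\end{equation}
By \eqref{eq:K}, $|J(j,j)|\le Cu(j)$, so the diagonal of $\xi$ is handled by \eqref{eq:iso}.

For $j\ne k$, the entry $y=(\pi-\xi)(j,k)$ starts from $0$ and solves
\[
\dot y=-(p(j)+p(k))y+m\chi(j)\chi(k)+(4\beta-p(j)-p(k))\xi(j,k).
\]
By \eqref{eq:kill}, with absolute values taken entrywise,
\[
\pi_t(j,k)\le C\omega_t(j)\omega_t(k)+\xi^*_t(j,k),\qquad\xi_t^*=|\xi_t|+C\int_0^te^{-8\beta(t-x)}|\xi_x|\,\dd x .
\]
Next, $b(j,k)\le12u(k)\le C\omega_t(k)$ and $u(j)/\omega_t(j)\le Cn\,\omega_t(j)$. Hence
\[
[b_t]_t^2\le C\sum_j\frac{u_t(j)}{\omega_t(j)}\le Cn .
\]
The last bound of \eqref{eq:K} and the Cauchy--Schwarz inequality now give
\[
[J_t]_t^2\le C+C\sum_{j\ne k}\frac{b_t(j,k)\pi_t(j,k)}{\omega_t(j)\omega_t(k)}\le C+C\|b_t\|+C[b_t]_t[\xi_t^*]_t\le C\big(1+\sqrt n\,[\xi^*_t]_t\big).
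\]
Let $v=\sup_t\E\big([\xi_t]_t^2\big)$. It is finite by \eqref{eq:iso}, because $\pi\le b$ implies $[J_t]_t^2\le Cn$. We have $[\xi^*_t]_t\le[\xi_t]_t+C\int_0^te^{-7\beta(t-x)}[\xi_x]_x\dd x$, whose expectation is at most $C\sqrt v$. Thus \eqref{eq:iso} yields
\[
nv\le C(1+\sqrt{nv}).
\]
So $nv\le C$, and \eqref{eq:step2} follows from \eqref{eq:norms}.

\paragraph{Step 3: the pairs.} Let $\Delta=\pi-\bar\pi$, $w=m\chi$ and $\bar w=\bar m\bar\chi$. The source $\delta_{(0,0)}Z(\dd t)/n$ cancels in the equation of $\Delta$. The vector $w-\bar w$ is the integral of $p$ against either variable of $\Delta$, and
\begin{align}
m\chi\otimes\chi-\bar m\bar\chi\otimes\bar\chi&=(w-\bar w)\otimes\chi+\bar w\otimes(\chi-\bar\chi)\label{eq:id1}\\
&=(w-\bar w)\otimes\chi+\bar\chi\otimes(w-\bar w)-(m-\bar m)\,\bar\chi\otimes\chi .\label{eq:id2}
\end{align}
Let $G=G^{\bar\chi}\oplus G^\chi$. By \eqref{eq:id2}, the matrix $Y=\Delta-\xi$ solves
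\[
\dot Y=GY+(G+4\beta)\xi-(m-\bar m)\,\bar\chi\otimes\chi,\qquad Y_0=0 .
\]
Its mass is $(u-\bar u)(1)-\xi(1)$, and $G$ has norm at most $4\pmax$. Lemma~\ref{lem:doeblin}, \eqref{eq:step1} and \eqref{eq:step2} give $\|\Delta_t\|\lesssim n^{-1/2}$. Since
\begin{equation}\label{eq:chi}
m(\chi-\bar\chi)=(w-\bar w)-(m-\bar m)\bar\chi,
\end{equation}
we obtain $\|\chi_t-\bar\chi_t\|\lesssim n^{-1/2}$.

\paragraph{Step 4: the gain in the weighted norm.} By \eqref{eq:id1}, each row of $Y$ solves
\[
\dot Y(j,\cdot)=(G^\chi-p(j))Y(j,\cdot)+(G^\chi-p(j)+4\beta)\xi(j,\cdot)+\bar w(j)(\chi-\bar\chi).
\]
The propagator of $G^\chi$ does not increase the total variation norm, and $\bar w\le\pmax\bar u$. By \eqref{eq:kill},
\[
\|Y_t(j,\cdot)\|\le C\int_0^te^{-4\beta(t-x)}\Big(\|\xi_x(j,\cdot)\|+\bar u_x(j)\|\chi_x-\bar\chi_x\|\Big)\dd x .
\]
Minkowski's inequality and Steps 2 and 3 give $\|\Delta_t\|_t\lesssim n^{-1/2}$. As $|w(j)-\bar w(j)|\le\pmax\|\Delta(j,\cdot)\|$, \eqref{eq:chi} yields
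\begin{equation}\label{eq:step4}
\|\chi_t-\bar\chi_t\|_t\lesssim n^{-1/2}.
\end{equation}

\paragraph{Step 5: proof of (i) and (ii).} The error $\varepsilon=u-\tilde u$ has zero mass and solves
\begin{equation}\label{eq:eps}
\dd\varepsilon=G^{\bar\chi}\varepsilon\,\dd t-(\chi-\bar\chi)M(\dd t)/n .
\end{equation}
Let $\zeta=W[\chi-\bar\chi]$. By \eqref{eq:iso} and \eqref{eq:step4}, $\|\zeta_t\|\lesssim n^{-1}$. The vector $y=\varepsilon+\zeta$ has zero mass and solves $\dot y=G^{\bar\chi}y-(G^{\bar\chi}+4\beta)\zeta$. Lemma~\ref{lem:doeblin} gives
\begin{equation}\label{eq:step5}
\|\varepsilon_t\|\lesssim n^{-1}.
\end{equation}
Together with the tail of $\varsigma$, this proves (i).

For (ii) we may assume $T\le n$. We have $|m_t-\tilde m_t|\le\pmax\|\varepsilon_{t-}\|$, and $m_t\ge c$ up to $\varsigma$. So, for $t\le n$,
\[
\E\big(\sqrt{nm_t}-\sqrt{n\tilde m_t}\big)^2\le Cn\,\E\big[\|\varepsilon_t\|^2\1_{t\le\varsigma}\big]+n\pmax\P(\varsigma<t)\le C/n .
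\]
Lemma~\ref{lem:hell} concludes.

\paragraph{Step 6: proof of (iii).} Add $n$ indices for the other initial ages, with $s_j=t$. The quantities $u$, $\pi$, $J$ vanish on them, while the solution of \eqref{eq:closed} vanishes on the true initial indices. The values $\bar u_t(j)$, $j\ge1$, are unchanged. Hence \eqref{eq:good} still holds, by the last lines of the proof of Lemma~\ref{lem:stop}.

Step 2 is unchanged. The differential equations of the other steps are also unchanged, but their initial values are now only bounded, in the norm $\|\cdot\|_0$. By \eqref{eq:kill} in Steps 1 and 4, and by Lemma~\ref{lem:doeblin} in Steps 3 and 5, each estimate gains a term $Ce^{-ct}$. \qed

\section{Proofs linked with the two examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

We use the following consequence of Lemma~\ref{lem:hell}. Let $E\subset[0,T]$ be deterministic. Suppose that the average over $t\in E$ of $\P\big((\sqrt{\Lambda_t}-\sqrt{\Lambda'_t})^2\ge\alpha\big)$ is at least $c_0$. Then $D\ge c_0\alpha|E|/2$ with probability at least $c_0/2$, and so
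\begin{equation}\label{eq:lower}
H_T^2\ge c\min(1,\alpha|E|),
\end{equation}
where $c$ depends only on $c_0$.

Note also that while $p\equiv1$, the train $Z$ is a Poisson process of rate $n$ independent of the past. Moreover $\chi=u$ and $\bar\chi=\bar u/\bar u(1)$, taken at left limits.

\paragraph{Proof of (i).} As $H_T$ is nondecreasing in $T$, we may assume $T\le n$. Fix $l\le n$, take $2l$ as the origin of time, and let $f$ be the indicator of the indices present at that time. For $0\le x\le1$, put $\rho_x=\bar u_x(1)$ and $\mathcal E_x=e^xu_x(f)$. Then
\[
\dd\rho_x=(1-\rho_x)\dd x+M(\dd x)/n,\qquad\dd\mathcal E_x=-\mathcal E_{x-}M(\dd x)/n,\qquad\mathcal E_0=1 .
\]
Since $\varepsilon_0(f)=0$ and $\bar u_x(f)=\rho_0e^{-x}$, \eqref{eq:eps} gives
\[
n\varepsilon_1(f)=-e^{-1}\int_0^1\Big(\mathcal E_{x-}-\frac{\rho_0}{\rho_{x-}}\Big)M(\dd x).
\]

Let $n\to\infty$, with $l=l_n\le n$ arbitrary. By \eqref{eq:step1}, $\sqrt n(\rho_0-1)$ is tight. Along a subsequence, $(M/\sqrt n,\sqrt n(\rho-1))$ therefore converges in law to $(B,Y)$, where $B$ is a Brownian motion independent of $Y_0$ and $\dd Y=-Y\dd x+\dd B$. Jointly, $\sqrt n(\mathcal E_x-\rho_0/\rho_x)$ converges to $-B_x+Y_x-Y_0=-\int_0^xY$.

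Stochastic integrals converge in law when integrands and integrators converge jointly and the integrators are martingales bounded in $L^2$ \cite{KP}. Hence
\[
n\varepsilon_1(f)\longrightarrow e^{-1}\int_0^1\Big(\int_0^xY\Big)\dd B_x\quad\text{in law}.
\]
Given $Y_0$, the limit has positive variance. So there is $c_1\in(0,1)$ such that $\P(|n\varepsilon_1(f)|\ge2c_1)\ge2c_1$ for all large $n$ and all $l\le n$.

By \eqref{eq:step4}, \eqref{eq:eps} and \eqref{eq:step5}, the increment of $n\varepsilon(f)$ over a time $\delta\le1$, stopped at $\varsigma$, has second moment at most $C\delta$. For a small fixed $\delta$ and large $n$, we get $\P(|n\varepsilon_t(f)|\ge c_1)\ge c_1$ for all $t\in(1,1+\delta]$. At these times $\varepsilon_t(p_t)=\varepsilon_t(f)$ and $m_t\in[1,2]$, so $|m_t-\tilde m_t|\ge1\wedge|\varepsilon_t(f)|$. Taking the union of these intervals over the periods, \eqref{eq:lower} applies with $\alpha=c/n$ and $|E|\ge cT$.

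\paragraph{Proof of (ii).} Fix $t\in(1,2]$, and let $\kappa$ be the limit of $\kappa_t$. By \eqref{eq:marg},
\[
A_t:=\sqrt n\big(m_t-\bar m_t-\kappa(1-\bar u_t(1))\big)=-\frac1{\sqrt n}\int_0^t\sum_j\chi_x(j)\,(p_t(j)-\kappa)\,e^{-\int_x^tp_{x'}(j)\dd x'}M(\dd x).
\]
On $[0,2]$ the rate $p_x(j)$ depends only on $x$ and on whether $j\le0$. So the integrand is predictable. It is also bounded, which gives $\E A_t^4\le C$.

For $x\le1$ we have $\chi_x=u_{x-}$ and $\E u_x(\{j\le0\})=e^{-x}$. The mean of the integrand is thus
\[
e^{-(t-x)}\Big[(1-\kappa)(1-e^{-x})+(2-\kappa)e^{-(t-1)}e^{-x}\Big].
\]
The functions $1-e^{-x}$ and $e^{-x}$ are linearly independent on $[0,1]$. By It\^o's isometry and Jensen's inequality,
\[
\E A_t^2\ge c\big((1-\kappa)^2+(2-\kappa)^2\big)\ge c/2 .
\]
The Paley--Zygmund inequality gives $\P(|A_t|\ge c)\ge c$, uniformly in $t$. By \eqref{eq:step1}, replacing $\kappa$ with $\kappa_t$ changes $A_t$ by a term that tends to $0$ in probability. By Fatou's lemma, \eqref{eq:lower} applies for large $n$ with $E=(1,2]$ and $\alpha=c$. \qed

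\subsection{Proof of Theorem~\ref{thm:hawkes}}

\paragraph{Proof of (i).} Consider the second equation of \eqref{eq:closed} with $p_*$ in place of $p_t$ and $m_*\dd t$ in place of $Z(\dd t)/n$. Its nonlinearity is Lipschitz continuous in total variation. In mild form, it therefore defines a semiflow on symmetric nonnegative measures. The marginal solves $(\partial_t+\partial_s+p_*)u=m_*\delta_0$, so the closed set of measures with marginals $u_*$ is invariant.

On this set $\bar m=m_*$. By \eqref{eq:id2}, the difference of two solutions satisfies the equation of Lemma~\ref{lem:doeblin} with $r=0$, and it has zero mass. The semiflow is thus a strict contraction at large times, and has a unique stationary point.

\paragraph{Proof of (ii).} Let $\mathcal K_tf(s)=f(s+t)\exp(-\int_s^{s+t}p_*)$. For a probability $\eta$, let $Q^\eta_t$ be the semigroup of an age redrawn from $\eta$ at rate $p_*$, and set
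\[
\nabla^\eta_tf=\eta(Q^\eta_tf)-Q^\eta_tf,\qquad R^\eta(\dd t)=u_*(q)\delta_0(\dd t)+u_*(q\nabla_t^\eta p_*)\,\dd t .
\]
By Lemma~\ref{lem:doeblin}, the oscillation of $Q_t^\eta f$ is at most $Ce^{-ct}\|f\|_\infty$, and so is $\|\nabla^\eta_tf\|_\infty$. The superscripts $0$ and $*$ will stand for $\eta=\delta_0$ and $\eta=\chi_*$.

Conditioning on the first redraw shows that $t\mapsto Q^\eta_tp_*(s)$ has Laplace transform $\ell_z(s)/(1-\eta(\ell_z))$. Hence, for $\Re z>0$,
\[
1+\widehat{\nabla^\eta p_*}(z)(s)=\frac{1-\ell_z(s)}{1-\eta(\ell_z)},\qquad\hat R^\eta(z)=\frac{u_*(q(1-\ell_z))}{1-\eta(\ell_z)} .
\]
The function
\begin{equation}\label{eq:gdef}
g(t)=-\nabla^*_tp_*(0)+(R^**h)(t)
\end{equation}
is bounded, decays exponentially, and satisfies \eqref{eq:g}.

We also get $1-\hat h\hat R^0=\mathcal C(z)/(1-\ell_z(0))$. By $(\mathcal A_{st})$ and continuity, this function has no zero with $\Re z\ge0$. The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that under this condition the integrable kernel $h*R^0$ has an integrable resolvent.

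\paragraph{Proof of (iii).} Assumption $(\mathcal A_{in})$ holds with $\theta=u_*([a,\infty))/2$, outside an $\F_0$-measurable event of probability at most $e^{-cn}$. We take $\varsigma$ from Lemma~\ref{lem:stop}, with $\varsigma=0$ on that event.

Write $v=u-u_*$, $Y=X-X_*$ and $\rho_t=(p_t-p_*)u_t$. For any probability $\eta$, \eqref{eq:u} can be rewritten as
\[
\dd u+(\partial_s+p_*)u\,\dd t-u(p_*)\eta\,\dd t=(\delta_0-\eta)\frac{Z(\dd t)}n+(\rho(1)\eta-\rho)\dd t+(\eta-\chi)\frac{M(\dd t)}n .
\]
The steady state solves the same equation with right-hand side $(\delta_0-\eta)m_*\dd t$. For bounded deterministic $f$, Duhamel's formula gives
\begin{multline}\label{eq:duh}
v_t(f)=v_0(Q^\eta_tf)-\int_0^t\nabla^\eta_{t-x}f(0)\Big(\frac{Z(\dd x)}n-m_*\dd x\Big)\\
+\int_0^t\rho_x(\nabla^\eta_{t-x}f)\,\dd x+\frac1n\int_0^t\chi_x(\nabla^\eta_{t-x}f)\,M(\dd x).
\end{multline}
Moreover, by Taylor's formula,
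\begin{equation}\label{eq:taylor}
m_t-m_*=v_t(p_*)+\rho_t(1),\qquad|\rho_t(f)-Y_tu_*(qf)|\le|Y_t|\,|v_t(qf)|+C\|f\|_\infty Y_t^2 .
\end{equation}

\emph{Step 1: fluctuations.} Let $\varsigma'=\varsigma\wedge\inf\{t:|Y_t|>\epsilon\}$. As $Y$ is left-continuous, $|Y_t|\le\epsilon$ for $t\le\varsigma'$. For $r\ge2$, let
\[
\mathsf y_r=\sup_t\|Y_t\1_{t\le\varsigma'}\|_{L^r},\qquad\mathsf v_r=\sup_t\sup_{\|f\|_\infty\le1}\|v_t(f)\1_{t\le\varsigma'}\|_{L^r}.
\]
Use \eqref{eq:duh} with $\eta=\delta_0$, for which the second term vanishes. The first and last terms are at most $C_rn^{-1/2}$ in $L^r$, by the Marcinkiewicz--Zygmund and Burkholder inequalities. Hence $\mathsf v_r\le C_rn^{-1/2}+C\mathsf y_r$.

Next, $Y=h*(m-m_*)+h*M/n$. By \eqref{eq:duh} and \eqref{eq:taylor}, $Y=h*R^0*Y+E$, where
\[
\|E_t\1_{t\le\varsigma'}\|_{L^r}\le C_rn^{-1/2}+C\epsilon(\mathsf y_r+\mathsf v_r).
\]
The resolvent being integrable, $\mathsf y_r$ satisfies a bound of the same form. Fixing $\epsilon$ small, we obtain
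\begin{equation}\label{eq:fluct}
\mathsf y_r+\mathsf v_r\le C_rn^{-1/2}\qquad\text{for all }r\ge2 .
\end{equation}

For $t\le t'\le\varsigma$, the assumption on $h$ gives $|Y_{t'+}-Y_t|\le C(t'-t+Z([t,t'])/n)$. Take a grid of small fixed mesh on $[0,t_n+n]$. Outside an event of probability $Ce^{-cn}$, this bound is at most $\epsilon/2$ on every cell. If then $\varsigma'<\varsigma$ and $\varsigma'\le t_n+n$, the last grid point $t\le\varsigma'$ has $|Y_t|\ge\epsilon/2$. By \eqref{eq:fluct} with $r=10$ and a union bound,
\begin{equation}\label{eq:tail}
\P(\varsigma'\le t_n+n)\le Cn^{-4}.
\end{equation}

\emph{Step 2: the gain.} We show that, for deterministic $f$,
\begin{equation}\label{eq:gain}
\|(\chi_t-\chi_*)(f)\1_{t\le\varsigma'}\|_{L^2}\le C\|f\|_\infty\big(n^{-1/2}+e^{-ct}\big).
\end{equation}
By scaling, and by subtracting from $f$ its mean under the invariant law of $Q^*$, we may assume that $\|Q^*_tf\|_\infty\le Ce^{-ct}$ for all $t\ge0$.

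Let $G$ generate two independent ages with rate $p_*$, the first redrawn from $\chi_*$ and the second from $\chi_t$. By \eqref{eq:pi}, and by \eqref{eq:id2} with starred quantities in place of barred ones, $\Delta=\pi-\pi_*$ solves
\[
\dd\Delta=(G\Delta+\Sigma)\,\dd t+(J+\delta_{(0,0)})M(\dd t)/n,\qquad\|\Sigma_t\|\le C\big(|Y_t|+|m_t-m_*|\big).
\]
By \eqref{eq:taylor} and \eqref{eq:fluct}, $\|\Sigma_t\|\1_{t\le\varsigma'}$ is at most $Cn^{-1/2}$ in $L^2$. By \eqref{eq:K}, $\|J_t\|\le C$ up to $\varsigma$.

Define a random signed measure $\xi_t$ by
\[
\xi_t(f_1\otimes f_2)=\frac1n\int_0^{t\wedge\varsigma'}(J_x+\delta_{(0,0)})\big(Q^*_{t-x}f_1\otimes\mathcal K_{t-x}f_2\big)\,M(\dd x).
\]
As $\mathcal K_t$ decays exponentially, this is at most $Cn^{-1/2}\|f_1\|_\infty\|f_2\|_\infty$ in $L^2$ for deterministic $f_1$, $f_2$. The equation of $\xi$ lacks only $\Sigma$ and the redraws of the second age. Up to $\varsigma'$, therefore, $\Delta-\xi$ evolves under $G$ with the source $\Sigma+\xi(\,\cdot\otimes p_*)\otimes\chi$.

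The propagator of $G$ from $x$ to $t$ maps $f\otimes p_*$ to the product of $Q^*_{t-x}f$ and of a function bounded by $\pmax$. Duhamel's formula gives
\[
|(\Delta_t-\xi_t)(f\otimes p_*)|\le Ce^{-ct}+C\int_0^t\Big(e^{-c(t-x)}\|\Sigma_x\|+\big|\xi_x(Q^*_{t-x}f\otimes p_*)\big|\Big)\dd x .
\]
Hence $\Delta_t(f\otimes p_*)\1_{t\le\varsigma'}$ is at most $C(n^{-1/2}+e^{-ct})$ in $L^2$. Since $m_t\chi_t(f)-m_*\chi_*(f)=\Delta_t(f\otimes p_*)+O(|Y_t|)$, \eqref{eq:gain} follows.

\emph{Step 3: conclusion.} Use \eqref{eq:duh} with $\eta=\chi_*$ and $f=p_*$. The first term is $O(e^{-ct})$. In the last term, $\chi_x$ can be replaced by $\chi_x-\chi_*$, because $\chi_*(\nabla^*_tf)=0$. By \eqref{eq:gain} and It\^o's isometry, this term, stopped at $\varsigma'$, is at most $C(n^{-1}+e^{-ct})$ in $L^2$. The remainders in \eqref{eq:taylor} contribute $C/n$, by \eqref{eq:fluct} with $r=4$.

By \eqref{eq:gdef}, the remaining terms of $m_t-m_*$ add up to $\int_0^{t-}g(t-x)(Z(\dd x)/n-m_*\dd x)$. Since $g$ decays exponentially,
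\[
\Big\|\Big(m_t-\mu-\frac1n\int_0^{t-}g(t-x)Z(\dd x)\Big)\1_{t\le\varsigma'}\Big\|_{L^2}\le C\big(n^{-1}+e^{-ct}\big).
\]
This is at most $C/n$ for $t\ge t_n$, if the constant in $t_n$ is large enough.

Let $\Lambda^g$ be the Hawkes intensity evaluated on $Z$. It is at most $Cn$ in $L^2$, and $m_t\ge c$ up to $\varsigma'$. With \eqref{eq:tail}, we get
\[
\E\big(\sqrt{nm_t}-\sqrt{\Lambda^g_t}\big)^2\le C/n,\qquad t_n\le t\le t_n+n .
\]
Apply Lemma~\ref{lem:hell} conditionally on the initial ages, with $\Lambda'=nm$ up to $t_n$ and $\Lambda'=\Lambda^g$ afterwards. Averaging over the initial ages turns the two laws into those of $Z$ and $Z^g$, and $H^2$ is jointly convex. This proves (iii) for $T\le n$, and the bound is trivial for $T>n$. \qed

\begin{thebibliography}{99}\small

\bibitem{BM} E. Bacry and J.-F. Muzy, First- and second-order statistics characterization of Hawkes processes and non-parametric estimation, \emph{IEEE Trans. Inform. Theory} 62 (2016) 2184--2202.

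\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett, Negative dependence and the geometry of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009) 521--567.

\bibitem{Bre} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.

\bibitem{CY} J. A. Ca\~nizo and H. Yolda\c{s}, Asymptotic behaviour of neuron population models structured by elapsed-time, \emph{Nonlinearity} 32 (2019) 464--495.

\bibitem{Che1} J. Chevallier, Mean-field limit of generalized Hawkes processes, \emph{Stochastic Process. Appl.} 127 (2017) 3870--3912.

\bibitem{Che2} J. Chevallier, Fluctuations for mean-field interacting age-dependent Hawkes processes, \emph{Electron. J. Probab.} 22 (2017), no. 42.

\bibitem{CCDR} J. Chevallier, M. J. C\'aceres, M. Doumic and P. Reynaud-Bouret, Microscopic approach of a time elapsed neural model, \emph{Math. Models Methods Appl. Sci.} 25 (2015) 2669--2719.

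\bibitem{COSW} Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, Homogeneous multivariate polynomials with the half-plane property, \emph{Adv. Appl. Math.} 32 (2004) 88--187.

\bibitem{CXZ} T. Cong, A. Xia and F. Zhang, A large sample property in approximating the superposition of i.i.d.\ point processes, arXiv:1906.10008.

\bibitem{DPL} G. Dumont, A. Payeur and A. Longtin, A stochastic-field description of finite-size spiking neural networks, \emph{PLoS Comput. Biol.} 13 (2017) e1005691.

\bibitem{Gla} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963) 203--210.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{JL} J. Jung and K. Lee, Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes, arXiv:2610.19428.

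\bibitem{KLS} Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev, On the variation distance for probability measures defined on a filtered space, \emph{Probab. Theory Related Fields} 71 (1986) 19--35.

\bibitem{KP} T. G. Kurtz and P. Protter, Weak limit theorems for stochastic integrals and stochastic differential equations, \emph{Ann. Probab.} 19 (1991) 1035--1070.

\bibitem{LPRS} J. L. Lebowitz, B. Pittel, D. Ruelle and E. R. Speer, Central limit theorems, Lee--Yang zeros, and graph-counting polynomials, \emph{J. Combin. Theory Ser. A} 141 (2016) 147--183.

\bibitem{Lin} B. Lindner, Superposition of many independent spike trains is generally not a Poisson process, \emph{Phys. Rev. E} 73 (2006) 022901.

\bibitem{PPS1} K. Pakdaman, B. Perthame and D. Salort, Dynamics of a structured neuron population, \emph{Nonlinearity} 23 (2010) 55--75.

\bibitem{PPS2} K. Pakdaman, B. Perthame and D. Salort, Relaxation and self-sustained oscillations in the time elapsed neuron network model, \emph{SIAM J. Appl. Math.} 73 (2013) 1260--1279.

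\bibitem{Qui} C. Qui\~ninao, A microscopic spiking neuronal network for the age-structured model, \emph{Acta Appl. Math.} 146 (2016) 29--55.

\bibitem{RRGT} P. Reynaud-Bouret, V. Rivoirard, F. Grammont and C. Tuleau-Malot, Goodness-of-fit tests and nonparametric adaptive estimation for spike train analysis, \emph{J. Math. Neurosci.} 4 (2014), no. 3.

\bibitem{SLS} V. Schmutz, E. L\"ocherbach and T. Schwalger, On a finite-size neuronal population equation, \emph{SIAM J. Appl. Dyn. Syst.} 22 (2023) 996--1029.

\bibitem{SDG} T. Schwalger, M. Deger and W. Gerstner, Towards a theory of cortical columns: from spiking neurons to interacting neural populations of finite size, \emph{PLoS Comput. Biol.} 13 (2017) e1005507.

\end{thebibliography}

\end{document}
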